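# Pessimistic possibilistic influence diagrams on polytrees: polynomial with two values, PSPACE-complete with three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garcia and Sabbadin showed that optimising the pessimistic utility of a possibilistic influence diagram (PID) is PSPACE-complete, and gave exponential algorithms for it. In this article we determine how far these results can be improved when the diagram is a polytree. With three values per variable the problem remains PSPACE-complete, even with two parents per node, one utility node and a two-level scale. Under the Exponential Time Hypothesis, such diagrams with $N$ nodes cannot be solved in time $2^{o(N)}$. With two values per variable, the optimal utility and the successive decisions of an optimal strategy can be computed in polynomial time. This holds with hidden variables, any number of utility nodes and any order of decisions and observations permitted by the model. The algorithm rests on a replacement property: a part of a binary diagram that shares a single variable with the rest is equivalent, at each utility level, to a part with at most two variables.

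*Keywords:* Possibility theory; Influence diagrams; Polytrees; Computational complexity

## 1. Introduction

Graphical models are attractive because a simple graph often makes reasoning easy. The standard example is the *polytree*, a directed graph with no undirected cycle, on which uncertainty can be propagated in polynomial time. Sequential decision adds a second structure, the order in which decisions are taken and observations are made. This order need not follow the graph, so it is not clear that a simple graph still helps.

Garcia and Sabbadin [8] studied *possibilistic influence diagrams* (PID), in which strategies are ranked by the qualitative criteria of [3]. They proved that optimisation is NP-complete for the optimistic criterion and PSPACE-complete for the pessimistic one. Their reductions produce unrestricted graphs. Their variable elimination algorithm must follow the order of observations, and can build exponential tables even on a polytree. The optimistic problem is a maximisation over all variables in any order, so it is easy on polytrees. This article deals with the pessimistic problem, for which we find an exact threshold.

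- On polytrees with **ternary** variables it is PSPACE-complete, by a reduction of linear size (Proposition 2). Under the Exponential Time Hypothesis, the exhaustive search of [8] is then optimal up to a constant factor in the exponent.
- On polytrees with **binary** variables it is polynomial in the size of the diagram and its tables (Propositions 5 and 6).

The closest lower bound is due to Atserias and Oliva [1], who proved that quantified Boolean formulas (QBF) of some constant pathwidth are PSPACE-complete. Storing a bag of the path decomposition in one chance variable turns this into hardness for polytree PID with some constant domain size. We lower this size to three, which is optimal unless P = PSPACE. Our proof does not use theirs. Earlier, [9] had shown that acyclicity alone does not make quantified constraints tractable.

On the algorithmic side, [14] refines variable elimination for influence diagrams, including possibilistic ones, at a cost exponential in a width parameter. For QBF, treewidth gives tractability when the number of alternations is bounded [2] or when the decomposition is fitted to the quantifier order, most recently in [7]. Without such conditions, [6] handles sets of clauses whose incidence graph is a forest up to a bounded number of edges. In a PID the tables are arbitrary, and observations carry information about hidden variables. Our algorithm handles both features and needs no fit between the graph and the order of observations.

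Binary polytrees are known to be special in two probabilistic settings. Inference in binary credal polytrees is polynomial [4]. Limited memory influence diagrams with one value node are polynomial on binary polytrees [12] and NP-hard on ternary ones [11]. A strategy in a PID remembers the whole past, so these results do not apply to it. The complexity of possibilistic criteria on explicit decision trees is studied in [5].

Section 2 recalls the model and restates it as a game. Section 3 proves the lower bound. Section 4 presents the algorithm and the resulting classification.

## 2. Possibilistic influence diagrams

### 2.1. The model

We use the model of [8]. A PID is a directed acyclic graph (DAG) with chance nodes $X_i$, decision nodes $D_1,\dots,D_p$ and childless utility nodes $V_k$. Degrees belong to a totally ordered scale $L$ with bounds $0_L$ and $1_L$, which are exchanged by an order-reversing map $n$.

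Each chance node has a table $\pi_i(X_i\mid Par(X_i))$. It is *normalised*: for every instantiation of the parents, some value has degree $1_L$. Each utility node has a table $\mu_k(Par(V_k))$. Tables are given in full.

The arcs entering decision nodes come from chance nodes and are called *informational*. The order $D_1,\dots,D_p$ is part of the input and must agree with the directed paths of the DAG. The parents of $D_j$ are observed before $D_j$ is chosen, and nothing is forgotten. Let $I_{j-1}$ be the set of chance variables first observed just before $D_j$, and let $I_p$ contain those never observed. A *strategy* $\delta$ gives each $D_j$ as a function of $I_0\cup\dots\cup I_{j-1}$. Its pessimistic utility is

$$u_*(\delta)=\min_x\ \max\Bigl(n\bigl(\min_i \pi_i\bigr),\ \min_k \mu_k\Bigr), \tag{1}$$

where $x$ ranges over the instantiations of the chance variables and the tables are read at $(x,\delta(x))$.

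**Definition 1** *(Pessimistic strategy optimisation, PSO).* Given a PID and $\alpha\in L$, decide whether some strategy has $u_*(\delta)\ge\alpha$.

The *causal graph* is the DAG without its informational arcs. We do not require a polytree to be connected. In our lower bound the whole DAG is a polytree, while our algorithm only needs the causal graph to be one.

The *moral graph* joins two variables when they occur in a common table. Its *blocks* are its maximal connected subgraphs without a cut vertex. If the causal graph is a polytree, every cycle of the moral graph stays within one table. Each block is then the set of variables of a table, or an isolated variable.

### 2.2. The game attached to a utility level

**Definition 2** *(Dated diagram).* Let $T$ be odd. A *dated diagram* is a finite set of *items*, consisting of one *definition* per variable and any number of *constraints*.

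- The definition of a decision variable gives it an even date in $\{2,\dots,T-1\}$. A decision has no parents.
- The definition of a chance variable gives it an odd date in $\{1,\dots,T\}$, a set of parents, and a non-empty set of *allowed* values for each instantiation of the parents.
- A constraint specifies some variables and the instantiations of them that *violate* it.

The parent relation must be acyclic and satisfy the causality condition:

(C) Every chance variable has a later date than each decision among its ancestors.

An instantiation is *allowed* if every chance variable has an allowed value. Two players, the agent (he) and Nature (she), play in full view of each other. For $t=1,\dots,T$, the variables of date $t$ are set by the agent if $t$ is even and by Nature if $t$ is odd. Nature wins if the final instantiation is allowed and violates a constraint. Otherwise the agent wins. All games in this article are finite with perfect information, so they are determined.

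The next proposition is the game reading of PSO used in [8], with the role of causality made explicit.

**Proposition 1** *(Game form).* *From a PID and a level $\alpha>0_L$ one obtains in polynomial time a dated diagram, with the same causal graph, that the agent wins if and only if some strategy has $u_*(\delta)\ge\alpha$.*

**Proof.** Let $T=2p+1$. Give date $2j$ to $D_j$ and date $2j+1$ to the variables of $I_j$. Allow a value of $X_i$ when $n(\pi_i)<\alpha$. By normalisation, some value is always allowed. Turn each $V_k$ into a constraint, violated when $\mu_k<\alpha$.

Suppose that $D_i$ is an ancestor of $X\in I_j$. If $j<p$, the DAG has a path from $D_i$ through $X$ to $D_{j+1}$, so $i\le j$. If $j=p$, then $i\le j$ trivially. Hence (C) holds.

The agent's strategies in the game are those of the PID. The maximum in (1) is below $\alpha$ exactly when $(x,\delta(x))$ is allowed and violates a constraint. □

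## 3. Complexity results for ternary polytrees

In this section, arithmetic is modulo 3 on the values $\{-1,0,1\}$. In a polytree, a variable cannot be wired to several clauses that are later combined. We let distant parts of the diagram interact through their dates instead.

**Example 1.** In a *bet*, the agent chooses a sign $y\in\{-1,1\}$. Later, Nature chooses $x\in\{0,1\}$, and $xy$ is added to a total. The total starts at 1, and the agent wants it to end non-zero.

If the bets take place one after another, he wins by always choosing $y$ equal to the current total. The total is then kept or doubled. If two bets overlap in time, Nature sees both signs before she answers either. If one sign is $-1$, she adds only that one. Otherwise she adds both. In either case, declining all other bets, she reaches 0.

So a single sum tests whether a family of time intervals is pairwise disjoint. Selecting disjoint intervals from given alternatives is a classical NP-hard scheduling problem [13]. The proof below adds quantifiers, and enforces the selection with a formula that reads each variable once.

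**Proposition 2** *(Ternary polytrees).* *PSO is PSPACE-complete on PID satisfying all of the following conditions:*

- *the DAG, informational arcs included, is a polytree with at most two parents per node;*
- *every variable has at most three values, and decisions and observed variables have two;*
- *there is one utility node, and $L=\{0_L,1_L\}$.*

**Proof.** 1) Membership. PSO is in PSPACE for all PID [8, Proposition 2].

2) Construction of a game. Let $\Phi=Q_1z_1\cdots Q_rz_r\,(C_1\wedge\dots\wedge C_m)$ be a QBF with three literals per clause. Deciding such formulas is PSPACE-complete [15].

An *index* is one of the $2r$ literals or one of the $3m$ occurrences of a literal in a clause. Each index $J$ has a switch $a_J\in\{0,1\}$ and a bet $(y_J,x_J)$. Each $z_i$ has a variable $\sigma_i\in\{-1,1\}$, where 1 stands for true. Define

$$G_i=\sigma_i+a_{z_i}(x_{z_i}y_{z_i}+1)+a_{\neg z_i}(x_{\neg z_i}y_{\neg z_i}-1)\qquad(1\le i\le r),$$

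$$G_{r+k}=-1+\sum_{o\text{ occurrence in }C_k}a_o(x_oy_o+1)\qquad(1\le k\le m),$$

$$\Gamma=1+\sum_{g=1}^{r+m}\lambda_gG_g .$$

Here $\lambda_g=\beta_g\gamma_g$ with $\beta_g\in\{0,1\}$ and $\gamma_g\in\{-1,1\}$, so $\lambda_g$ can take any value. Every variable occurs exactly once in $\Gamma$. The variables are played in this order:

(i) $\sigma_1,\dots,\sigma_r$, where the agent plays $\sigma_i$ if $Q_i=\exists$ and Nature plays it otherwise;

(ii) all switches, by the agent;

(iii) all $\beta_g$ and $\gamma_g$, by Nature;

(iv) for each literal $\ell$ in turn, with occurrences $o_1,\dots,o_h$, the sequence
$$y_\ell,\quad y_{o_1},x_{o_1},\ \dots,\ y_{o_h},x_{o_h},\quad x_\ell ,$$
where the agent plays the $y$'s and Nature the $x$'s.

The agent wins if $\Gamma\ne0$. Two bets overlap exactly when one belongs to a literal and the other to an occurrence of that literal.

Say that $J$ is *on* if $a_J=1$. Let $g(J)$ be the number of the expression $G_g$ containing $J$, and let $\omega_g$ be the value of $G_g$ when all $x$'s are 0. Then

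$$\Gamma=1+\sum_g\lambda_g\omega_g+\sum_{J\text{ on}}\lambda_{g(J)}x_Jy_J. \tag{2}$$

We have $\omega_i=\sigma_i+a_{z_i}-a_{\neg z_i}$. This is 0 exactly when the false literal of $z_i$ is on and the true one is off. Likewise, $\omega_{r+k}=0$ exactly when precisely one occurrence in $C_k$ is on.

3) If $\Phi$ is true, the agent wins. In (i) he makes every clause true. In (ii) he switches on exactly the false literals and one true occurrence per clause. All $\omega_g$ are then 0, and no two bets that are on overlap.

During (iv), let $\rho$ be 1 plus the terms of the last sum in (2) whose $x_J$ has been played. Initially $\rho=1$. When $J$ is on and $\lambda_{g(J)}\neq0$, the agent plays $y_J=\lambda_{g(J)}\rho$. His other signs are irrelevant. The value of $\rho$ does not change between $y_J$ and $x_J$. Since $\lambda_{g(J)}^2=1$, the move $x_J$ turns $\rho$ into $\rho$ or $2\rho$. So $\rho$ is never 0, and at the end $\rho=\Gamma$.

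4) If $\Phi$ is false, Nature wins. In (i) she makes some clause $C_k$ false. If some $\omega_g\ne0$ after (ii), she chooses $\lambda_g=-\omega_g$ and sets all other $\lambda$'s and all $x$'s to 0. Then $\Gamma=1-\omega_g^2=0$.

Otherwise, some occurrence $o$ in $C_k$ is on. Its literal $\ell$ is false, so $\ell$ is on too. Nature sets all $\lambda$'s to 1 and all $x$'s other than $x_o,x_\ell$ to 0. This gives $\Gamma=1+x_oy_o+x_\ell y_\ell$. The two bets overlap, so she reaches 0 as in Example 1.

5) Construction of the PID. Write $\Gamma$ as a tree of binary additions and multiplications, directed towards its output, and absorb the constants into the operations.

- Each operation becomes an unobserved ternary chance node. Its correct result has possibility $1_L$ and its other values have possibility $0_L$.
- Each variable of the agent becomes a decision node without parents.
- Each variable of Nature becomes a chance node without parents, both values having possibility $1_L$. It receives an informational arc to a new binary decision node of its own, which has no children.
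- The output is the parent of the utility node, whose value is $1_L$ if $\Gamma\ne0$ and $0_L$ otherwise.

Order the decisions as in (i)–(iv), each new decision taking the place of its parent. No directed path joins two decisions, so this order is admissible. Since nothing is forgotten, each decision is taken knowing exactly the earlier moves. The DAG is a tree with pendant nodes added, and it has $O(r+m)$ nodes. Some strategy has utility $1_L$ if and only if the agent wins the game, that is, if and only if $\Phi$ is true. □

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $r$ variables and $m$ clauses cannot be solved in time $2^{o(r+m)}$ [10]. Taking all quantifiers existential in the reduction gives the following.

**Corollary 1.** *Under ETH, no algorithm solves PSO in time $2^{o(N)}$ on the $N$-node PID of Proposition 2.*

Searching the whole decision tree of such a PID takes time $3^N N^{O(1)}$. Note also that each term $\lambda_gG_g$ involves at most eleven variables. If twelve parents per node are permitted, hardness therefore holds for a single deterministic three-state chain, the partial sums of $\Gamma$, in which each transition has its own binary inputs.

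## 4. An elimination algorithm for binary variables

In Sections 4.1–4.5, all variables have domain $\{0,1\}$. Ordinary variable elimination is still exponential in this case.

**Example 2.** Let $X_1,\dots,X_r$ be unconstrained bits observed before a single decision $D$. A chain of hidden variables computes their parity, and the utility node requires $D$ to equal it. The causal graph is a polytree. The algorithm of [8] must remove the hidden variables first, which creates a table with $2^{r+1}$ entries.

We instead eliminate parts of the diagram from the leaves inwards, whatever their dates. Each part is replaced by a very small part that retains one date.

### 4.1. Sources and sinks

A *cut* of a dated diagram at a variable $H$ is a partition of its items into two sets $U$ and $W$ that share no variable other than $H$. The set $U$ containing the definition of $H$ is the *source*, and $W$ is the *sink*. Both are called *fragments*. The *own* variables of a fragment are those it defines. Thus $H$ is an own variable of $U$ and an input of $W$. No own variable of $W$ is an ancestor of a variable of $U$, and every directed path from $U$ into $W$ passes through $H$.

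**Definition 3** *($\theta$-fragments).* Let $\theta\in\{0,\dots,T-1\}$ be even. A source is a *$\theta$-source* if every decision among $H$ and its ancestors has date at most $\theta$. A sink is a *$\theta$-sink* if all descendants of $H$ in it have dates greater than $\theta$.

By (C), every cut consists of a $\theta$-source and a $\theta$-sink. It suffices to take for $\theta$ the latest date of a decision among $H$ and its ancestors, or 0 if there is none. Conversely, the union of a $\theta$-source and a $\theta$-sink sharing only $H$ satisfies (C), so it is a dated diagram. Informally, the agent can act on $H$ only up to date $\theta$, and the sink can inform him about $H$ only afterwards. We fix $\theta$ until Section 4.4.

A fragment can be played alone, by setting its own variables in order of date. A *position of stage $t$*, for $0\le t\le T$, instantiates the own variables of date at most $t$. It is *late* if $t\ge\theta$. A *$v$-completion* of a position is an instantiation of the own variables and $H$ that extends the position and has $H=v$.

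The value $v$ is *open* at a position if some $v$-completion is allowed by the definitions in the fragment. A position is *legal* if some value is open.

**Lemma 1** *(Persistence of open values).*

(a) *The initial position is legal, and the agent's moves preserve legality. When Nature is to move, she can keep any given open value open.*

(b) *A move of the agent from a late position does not change the set of open values.*

(c) *Both values are open at every legal sink position of stage at most $\theta$.*

**Proof.** Sets of allowed values are non-empty. So an allowed instantiation can be built in topological order. For the same reason, if we change some decisions or the input in an allowed instantiation, we can make it allowed again by changing only their descendants.

Suppose that the agent sets the decisions of date $t$. Apply this repair to an allowed $v$-completion of the previous position. By (C), the descendants of these decisions have dates greater than $t$, so the result extends the new position. Nature keeps $v$ open by following an allowed $v$-completion. This proves (a).

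If the previous position is late, then $t>\theta$, so the repair does not change $H$. Hence $v$ stays open. No move can open a new value, which proves (b).

For (c), change the input and repair. Only own variables of date greater than $\theta$ are affected. □

After a move to an illegal position in either fragment, Nature cannot win. From now on we restrict her to legal moves in each fragment. By Lemma 1(a), she always has one.

### 4.2. Fatal and safe values

**Definition 4** *(Fatal and safe values).* Let $P$ be a legal position of a fragment played alone. The value $v$ is *fatal* at $P$ if Nature can force a final position with an allowed $v$-completion that violates a constraint. The set $S(P)$ of *safe* values is defined as follows.

- In a source, $v\in S(P)$ if the agent can force a final position with $H=v$ and no violated constraint.
- In a sink, $v\in S(P)$ if $v$ is not fatal at $P$.

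For a fragment $F$, we write $S(F)$ for the safe set of its initial position.

A fatal value is open. Both notions state that one player can force some outcome, so the following facts hold.

- The agent can keep a given value safe, or keep it non-fatal. Nature can keep a given value unsafe, or keep it fatal.
- A value can become safe only at a move of Nature. It can become unsafe, or become fatal, only at a move of the agent.

**Lemma 2** *(Late sources).* *At a late source position $P$, we have $v\in S(P)$ if and only if $v$ is the only open value and is not fatal.*

**Proof.** If $1-v$ is open, Nature keeps it open by Lemma 1, and the play ends with $H=1-v$. If $v$ is fatal, she forces a violation. Otherwise every play ends with $H=v$, and the agent avoids violations by keeping $v$ non-fatal. □

A position of $U\cup W$ is a pair $(P,Q)$ of positions of $U$ and $W$ with the same stage. The same player moves in both fragments at each date, so either player can follow one strategy in $U$ and another in $W$.

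**Lemma 3** *(Decided positions).* *Let $P$ and $Q$ be legal positions of stage $t$ in the source and the sink. The agent wins from $(P,Q)$ if*

(A1) *$S(P)\cap S(Q)\ne\emptyset$, or*

(A2) *no value is fatal at $P$ or at $Q$, and only one value is open at $Q$.*

*Nature wins from $(P,Q)$ if*

(N1) *$t\ge\theta$, and some value is open at both positions and fatal at one of them, or*

(N2) *$t\le\theta$, and there is a value $v$ with $v\notin S(P)$ and $1-v\notin S(Q)$.*

**Proof.** (A1) The agent keeps a common value $v$ safe in both fragments. The source ends with $H=v$ and no violation. With this input, the sink is not both allowed and violated.

(A2) Let $v$ be the value open at $Q$. The agent keeps it non-fatal in both fragments. An allowed final instantiation must have $H=v$, so it violates nothing.

(N1) Nature keeps the value fatal in one fragment and, by Lemma 1, open in the other. The final instantiation is allowed in both fragments and violates a constraint.

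(N2) Nature keeps $v$ unsafe in the source and $1-v$ fatal in the sink until stage $\theta$. At that stage both values are open in the sink, by Lemma 1(c). By Lemma 2, in the source either $1-v$ is open or $v$ is fatal. So (N1) applies, to $1-v$ in the first case and to $v$ in the second. □

### 4.3. The type of a fragment

Conditions (A1) and (N2) decide the game at stage 0, unless one of $S(U),S(W)$ is empty and the other is $\{0,1\}$. Indeed, suppose that the two sets are disjoint.

- If $S(U)=\{w\}$, then (N2) holds with $v=1-w$.
- If $S(U)=\emptyset$ and some $w\notin S(W)$, then (N2) holds with $v=1-w$.
- If $S(U)=\{0,1\}$, then $S(W)=\emptyset$.

The two undecided cases are races. In the first, the agent controls $H$ and must learn which value is needed before he commits to one. In the second, he must learn the value of $H$ before he needs it. To make this precise, we attach *good* and *bad events* to a fragment according to its initial safe set.

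| Race | Fragment | Good event | Bad event |
|---|---|---|---|
| 1 | source, $S(U)=\{0,1\}$ | none | some value is unsafe |
| 1 | sink, $S(W)=\emptyset$ | some value is safe | none |
| 2 | source, $S(U)=\emptyset$ | some value is safe | the position is late and some value is fatal |
| 2 | sink, $S(W)=\{0,1\}$ | only one value is open | some value is unsafe |

An event *occurs* at the first stage of the play at which its condition holds. We need two observations.

First, good events occur at odd stages and bad events at even stages. This follows from the facts after Definition 4, from Lemma 1(b,c), and from the evenness of $\theta$.

Second, every play of one of these sources has an event. In race 1 it occurs by stage $\theta$, because Lemma 2 leaves at most one safe value then. In race 2, the only value open at stage $T$ is either safe or fatal.

**Definition 5** *(Type).* If the first event of a play occurs at stage $t$, the *score* of the play is $T+1-t$ when the event is good and $-(T+1-t)$ when it is bad. A play without events has score 0. Let $s(F)$ be the minimax score of the fragment $F$ played alone, with the agent maximising. If $|S(F)|=1$, let $s(F)=0$. The *type* of $F$ is the pair $(S(F),s(F))$.

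**Proposition 3** *(Types determine the winner).* *Let $U$ be a $\theta$-source and $W$ a $\theta$-sink sharing only $H$. The agent wins $U\cup W$ if and only if*

- *$S(U)\cap S(W)\neq\emptyset$, or*
- *one of these sets is empty, the other is $\{0,1\}$, and $s(U)+s(W)>0$.*

**Proof.** Only the two races remain to be considered. In a play of $U\cup W$, let $t$ be the first stage at which an event occurs in either fragment, and let $(P,Q)$ be the position at that stage. If $t$ is odd, no bad event has occurred up to and including stage $t$. If $t$ is even, no good event has. We claim that the agent wins from $(P,Q)$ if $t$ is odd, and that Nature wins if $t$ is even.

1) Race 1. Here $t\le\theta$. If $t$ is odd, then $S(P)=\{0,1\}$ and $S(Q)\neq\emptyset$, so (A1) applies. If $t$ is even, then $S(P)\neq\{0,1\}$ and $S(Q)=\emptyset$, so (N2) applies.

2) Race 2, $t$ odd. Here $S(Q)=\{0,1\}$. If the source has its good event at $t$, then (A1) applies. Otherwise only one value is open at $Q$, so $t>\theta$ by Lemma 1(c). Since $P$ is late and no bad event has occurred, no value is fatal at $P$. So (A2) applies.

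3) Race 2, $t$ even. Here $S(P)=\emptyset$ and both values are open at $Q$. If the source has its bad event at $t$, then (N1) applies. Otherwise some value $w$ is fatal at $Q$. If $t\le\theta$, then (N2) applies with $v=1-w$. If $t>\theta$, no value is fatal at $P$. Since $S(P)=\emptyset$, Lemma 2 shows that both values are open at $P$, so (N1) applies to $w$.

This proves the claim. An earlier event has a larger absolute score, so the two scores of a play have a positive sum exactly when $t$ is odd.

Suppose that $s(U)+s(W)>0$. By playing optimally for the score in each fragment, the agent guarantees a positive sum, hence an odd $t$. At stage $t$ he switches to the winning strategy given by the claim. If $s(U)+s(W)\le0$, Nature guarantees an even $t$ in the same way, and wins. □

### 4.4. Elimination of a fragment

There are only $O(T)$ types, and each has a very small representative. A *free bit* is a chance variable without parents whose two values are allowed. In the table below, "good at $t$" means $s=T+1-t$ and "bad at $t$" means $s=-(T+1-t)$. We call the listed fragments *elementary*.

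| Side | $S$ | $s$ | Elementary fragment |
|---|---|---|---|
| source | $\{v\}$ | 0 | $H$ is a parentless chance variable of date $T$, with only $v$ allowed |
| source | $\{0,1\}$ | bad at $t\le\theta$ | $H$ is a decision of date $t$ |
| source | $\emptyset$ | good at $t$ | $H$ is a free bit of date $t$ |
| source | $\emptyset$ | bad at $t>\theta$ | $H$ is a free bit of date $T$; a decision $D$ of date $t$; the constraint $D=H$ |
| source | $\emptyset$ | bad at $\theta$ | $H$ is a free bit of date $T$; a constraint that is always violated |
| sink | $\{v\}$ | 0 | the constraint $H=v$ |
| sink | $\emptyset$ | good at $t$ | a free bit $Y$ of date $t$; the constraint $Y=H$ |
| sink | $\emptyset$ | 0 | a constraint that is always violated |
| sink | $\{0,1\}$ | bad at $t$ | a decision $D$ of date $t$; the constraint $D=H$ |
| sink | $\{0,1\}$ | good at $t>\theta$ | a chance child $Y$ of $H$, of date $t$, with only $Y=H$ allowed |
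| sink | $\{0,1\}$ | 0 | a constraint that is never violated |

**Proposition 4** *(Consistency of fragment elimination).* *In a dated diagram with binary variables, either side of a cut can be replaced by the elementary fragment of the same type. The result is a dated diagram with the same winner.*

**Proof.** The minimax score is the score of some play. By Lemma 1(c) and the observations before Definition 5, the table therefore lists all possible types. The only event that can occur at stage 0 is the bad event of a race 2 source with $\theta=0$, which falls under the fifth row. So every decision in the table has an even date of at least 2, and every chance variable has an odd date.

Each listed fragment is a $\theta$-fragment. Only the second row makes $H$ depend on a decision, and there $t\le\theta$. Only the tenth row gives $H$ a descendant, and there $t>\theta$.

Each listed fragment also has the stated type:

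- If $H$ is a decision of date $t$, both values are safe before stage $t$, and only one is safe at stage $t$.
- If $H$ is a free bit of date $t$ with no constraint, or must equal a free bit of date $t$, no value is safe before stage $t$, and one is safe at stage $t$. No bad event occurs.
- With the constraint $D=H$, no value $v$ is fatal before stage $t$, because the agent can still choose $D=v$. At stage $t$, the value $1-D$ is fatal. Both values are open up to that stage, so no good event comes earlier.
- If $Y$ is a copy of $H$, no value is ever fatal, and one value ceases to be open at stage $t$.

The other rows are immediate. Proposition 3 now shows that the winner is unchanged. □

**Example 3.** Take $\theta=0$. In a sink, a decision $D$ of date 2 says whether to run a test. Its result $Y$, of date 3, equals $H$ if $D=1$ and is arbitrary if $D=0$. Both values are safe and the score is "good at 3", so the sink is equivalent to observing $H$ at date 3.

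Now add a constraint that is violated when $D=1$ and $H=1$. Running the test causes a bad event at stage 2, so the best score is 0. The sink is then equivalent to an empty one: the test is safe only when its result is already known.

### 4.5. The algorithm

**Proposition 5** *(Binary variables).* *Consider PID with binary variables whose moral graph has blocks of at most $b$ variables. PSO can be decided, and the optimal pessimistic utility computed, in time $2^{O(b)}$ times a polynomial in the input size. In particular, both tasks take polynomial time when the causal graph is a polytree.*

**Proof.** The case $\alpha=0_L$ is trivial. Otherwise, build the dated diagram of Proposition 1. We may assume $b\ge2$ and make the moral graph connected by adding bridges. List its blocks as $B_1,\dots,B_q$, so that each $B_i$ with $i>1$ meets the union of the earlier blocks in exactly one variable $H_i$. Assign each item to one block containing all its variables.

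For $i=q,\dots,2$, perform the following step.

> Let $F$ consist of the items assigned to $B_i$ and the elementary fragments attached to variables of $B_i$. Regard $F$ as one side of a cut at $H_i$. Compute $\theta$ in the current diagram, then the type of $F$. Replace $F$ by the elementary fragment of that type, and attach it to $H_i$.

The following invariant holds before step $i$. The diagram consists of the items assigned to $B_1,\dots,B_i$ and at most one elementary fragment attached to each variable of these blocks. The extra variable of an elementary fragment, if it has one, occurs nowhere else.

The variables of $B_i\setminus\{H_i\}$ belong to no earlier block. So $F$ is indeed one side of a cut, and the step preserves the invariant. By Proposition 4 it preserves the winner.

The fragment $F$ has at most $2b$ variables, hence at most $(T+1)4^b$ positions. Its open, fatal and safe values are found by backward induction. So is its minimax score, since a position determines the play that led to it. After the last step, at most $2b$ variables remain, and we solve the game directly.

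By (1), the optimal utility is an entry of a utility table or the image under $n$ of an entry of a possibility table. It suffices to test these levels.

If the causal graph is a polytree, each block with more than two variables is the set of variables of a table. So $2^b$ is bounded by a constant times the input size. □

An optimal strategy may be too large to tabulate, as in Example 2. Its decisions can nevertheless be computed when they are needed.

**Proposition 6** *(Optimal decisions).* *For the PID of Proposition 5, there is an optimal pessimistic strategy whose next decision can be computed from the history within the same time bound.*

**Proof.** Let $\alpha$ be the optimal utility. We may assume $\alpha>0_L$. It suffices to decide whether the agent wins the game of level $\alpha$ from a given position. He then always takes the first value that keeps his position winning. We turn the remaining game into a dated diagram whose items still lie within the blocks $B_i$.

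Let $A$ be the set of uninstantiated ancestors of instantiated variables. By (C), it contains no decision. Substitute the known values into all items. The definitions of the variables of $A$ and of the instantiated chance variables now involve only $A$. Let $R$ be the set of instantiations of $A$ that they all allow. Dynamic programming over the blocks decides, within the stated time, whether a partial instantiation extends to $R$. If $R$ is empty, the agent wins.

Otherwise, replace these definitions as follows. Order $A$ by first appearance in $B_1,\dots,B_q$. If $X\in A$ first appears in $B_i$, take as its parents its predecessors in $A\cap B_i$, and keep its date. Allow the values of $X$ that, together with the parent values, extend to $R$. If there are none, allow both.

Every member of $R$ is allowed by the new definitions. Conversely, we show by induction along the order that every allowed initial segment extends to $R$. Suppose that $e\in R$ extends the segment before $X$, and let $x$ be an allowed value of $X$. Then some $e'\in R$ agrees with $e$ on the parents of $X$ and has $X=x$.

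If $i=1$, then $e'$ extends the longer segment. If $i>1$, use $e'$ on $B_i$ and on the blocks separated from $B_1$ by $B_i\setminus\{H_i\}$, and use $e$ elsewhere. The two parts share only $H_i$, which is a parent of $X$ if it belongs to $A$. Each relation defining $R$ lies in one part. So the combined instantiation belongs to $R$ and extends the longer segment.

Thus the new definitions allow exactly $R$, and the remaining game is unchanged. The variables of $A$ have parents only in $A$, so acyclicity and (C) still hold. The algorithm of Proposition 5 applies. □

### 4.6. Classification of polytrees

**Corollary 2.** *Fix $d\ge2$ and $k\ge1$. Consider PID whose causal graph is a polytree, with at most $d$ values per variable and at most $k$ parents per chance or utility node. PSO is polynomial on this class if $d=2$ or $k=1$. It is PSPACE-complete in all other cases.*

**Proof.** By Propositions 2 and 5, only $k=1$ remains. Each component of the causal graph is then a rooted tree, and only its root can be a decision. By (C), such a decision precedes all chance variables of its component. The components share no variable and Nature can always play allowed values, so the agent wins if and only if he wins each component. For each value of a decision root, or for the allowed values of a chance root, propagate the sets of reachable values down the tree and check whether one violates a constraint. □

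## 5. Concluding remarks and perspectives

We have located the boundary of tractability for pessimistic PID on polytrees, in terms of domain size and number of parents. With three values, the PSPACE-completeness proved in [8] persists, and under ETH no algorithm is subexponential. With two values, the problem is polynomial.

The difference lies in what one variable can transmit. Across a binary variable, a fragment of any size is summarised by a set of values and one signed date. Across a ternary variable, a sum of bets transmits a whole family of time intervals.

Two questions remain. Our three-state chain uses several inputs per transition, and we do not know the complexity of three-state chains with a single input per transition. Also, Lemma 1 relies on the normalisation of the tables and on causality. We do not know whether binary polytrees remain tractable in extensions of the model that drop either assumption.
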